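# Robust Subspace Clustering by Bi-sparsity Pursuit: Exact Structure of the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-sparsity pursuit is a non-convex program that separates a union of subspaces from sparse gross errors. Its existing analysis exhibits a correct local optimum when a vanishing fraction of the entries is corrupted. We describe its global optima for fixed subspace dimensions and large data sets. We first show that the true decomposition is not globally optimal for any value of the regularization parameter, unless the errors are negligible. We then show that, in a standard random model, every global optimum nevertheless solves the problem exactly. It inflates a few columns into a basis of each subspace, and it denoises and clusters all but a bounded number of the samples without error. This holds for randomly located errors of any density below one half, with adversarial and polynomially large values. The density one half cannot be improved.

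## 1. Introduction

Many data sets lie in a union of low-dimensional subspaces, and subspace clustering asks for the subspaces and the membership of each sample. Sparse Subspace Clustering (SSC) [1] writes each sample as a combination of the others with minimal $\ell_1$ norm, and reads the clusters from the coefficients. When every sample carries gross errors, no clean samples are available for this purpose. Bian and Krim [2] proposed to find the errors and the coefficients together, by *bi-sparsity pursuit* (RoSuRe):

$$\min_{W,E'}\ \|W\|_1+\lambda\|E'\|_1\quad\text{subject to}\quad (X-E')W=X-E',\qquad W_{ii}=0\ \ \forall i. \tag{1}$$

Here $X=L+E\in\mathbb R^{m\times n}$ is the corrupted data. Throughout, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

The basic question about (1) is whether its solution is correct. Panahi, Bian, Krim and Dai [3] gave conditions for the true decomposition to be a *local* optimum. They observed that it need not be global when $\lambda$ is very large, and left this phenomenon open.

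We answer the question in two parts. First, the intended answer is false: on large data sets with non-negligible errors, no $\lambda$ makes the true decomposition globally optimal. Second, (1) succeeds by a different mechanism. For an explicit range of $\lambda$, every global minimizer overwrites a few samples with very long vectors, which we call *anchors*. The anchors form exact bases of the subspaces. Apart from a bounded number of exceptions, the samples are denoised exactly and represented only by the anchors of their own subspace. Up to half of the entries may be corrupted.

### 1.1. Related Work

The closest works are [2] and [3]. The former gives a sufficient condition for global optimality in a variant of (1) with a block constraint on $W$. That condition quantifies over all perturbations of $L$, and is not verified for any data model. The latter is reviewed in Section 3.1. We know of no earlier description of the global minimizers of (1).

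Convex self-representation is analyzed in [4] for clean data and in [5, 6, 7] for perturbed data. Haeffele, You and Vidal [8] showed that optimizing the data jointly with its self-representation can concentrate the data on a duplicated pair of points. Our anchors come from the same scaling effect, but the error term in (1) forces them to carry the correct answer.

In our setting $L$ has low rank, so convex robust PCA also corrects a constant fraction of random errors [9, 10]. Our subject is the solution of (1), which imposes no rank constraint and also produces the clusters. The analysis confirms a link to dictionary learning suggested in [2]. In contrast to the identifiability results in [11, 12], no dictionary is planted here and the number of atoms is free.

One of our tools is a mean-width counterpart of Vaaler's theorem on sections of the cube [13], for which we include a proof. See [14] for the surface-area counterpart. Counting sign patterns of low-rank matrices is an idea we take from [15].

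## 2. Two Operations on Feasible Points

We write a feasible point as $(W,L')$ with $L'=X-E'$. The feasible set is closed and nonempty and the objective is coercive, so global minimizers exist. Lower-case letters denote columns.

### 2.1. Inflating a Basis

**Lemma 1.** *Let $L=GY$ with $G\in\mathbb R^{m\times r}$ and $n\ge 2r$. For all $t,s>0$, the optimal value of (1) is at most*

$$\lambda\|E\|_1+\frac{\|Y\|_1}{t}+\lambda t(1+s)\|G\|_1+r\Big(s+\frac1s\Big)+2r\lambda\max_j\|l_j\|_1 .$$

*Proof.* Overwrite $2r$ columns of $L$ by the columns of $tG$ and $stG$. These represent each other in pairs, with coefficients $s$ and $1/s$. Represent every remaining $l_j$ by $tG$ with coefficients $y_j/t$. The triangle inequality bounds the new errors. □

### 2.2. Deleting a Cheap Sample

Call an index $j$ *used* if row $j$ of $W$ is nonzero. The substitution below is the deletion rule of the sequential algorithm in [3].

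**Lemma 2.** *At a global minimizer, every used $j$ satisfies $\|w_j\|_1\cdot\max(1,\max_i\|w_i\|_1)\ge1$.*

*Proof.* Suppose the inequality fails and $W_{ji}\neq0$. Put $a=|W_{ji}|$ and $b=|W_{ij}|$, so that $ab<1$. Substitute the representation of column $j$ into that of column $i$, and solve for column $i$. This gives an admissible representation with norm at most

$$\frac{\|w_i\|_1-a+a(\|w_j\|_1-b)}{1-ab}.$$

This is smaller than $\|w_i\|_1$, because $\|w_j\|_1-b+b\|w_i\|_1\le\|w_j\|_1\max(1,\|w_i\|_1)<1$. Optimality is contradicted. □

## 3. Global Optimality Guarantees

Fix dimensions $d_1,\dots,d_K\ge 1$ and put $r=\sum_kd_k$. Split the coordinates of $\mathbb R^r$ into blocks of these sizes, with coordinate projections $P_k$. A matrix $G\in\mathbb R^{m\times r}$ with rows $g_a^T$ defines the subspaces $\mathcal L_k=\operatorname{range}(GP_k)$.

For each $k$ we draw $N$ independent vectors $y_j\sim\mathcal N(0,P_k)$. Thus $n=KN$, and we observe

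$$x_j=l_j+e_j,\qquad l_j=Gy_j,\qquad j=1,\dots,n. \tag{2}$$

### 3.1. Previous Work: Local Optimality

In [3], a local optimum is said to have the *extended subspace detection* (ESD) property if $E'=E$ and $W$ links only samples from the same subspace. Suppose $d_k=d$ and $N/d$ is constant. Suppose also that $E$ has at most $m_e$ nonzero entries per column and $n_e$ per row. Theorem 1 of [3] provides an ESD point for large $\lambda$, under geometric conditions on the subspaces and conditions on the errors that include

$$n_e\le \frac1C\Big(\frac n{\log n}\Big)^{1/4},\qquad \frac{m_e}{m}<\frac1N .$$

### 3.2. Partially Probabilistic Guarantee for the Global Optimum

**Definition 1.** The matrix $G$ is *$\delta$-isotropic* if the uniform distribution on its rows is within 2-Wasserstein distance $\delta$ of $\mathcal N(0,I_r)$.

For fixed $\delta$, a standard Gaussian matrix is $\delta$-isotropic, with entries $O(\sqrt{\log m})$, with probability tending to one as $m\to\infty$. The definition therefore covers uniformly random subspaces, as in the synthetic experiment of [3].

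**Definition 2.** Let $\Omega$ contain each position in $[m]\times[n]$ independently with probability $\alpha$, and independently of $Y$. An error matrix $E$ is *$M$-admissible* if it is supported in $\Omega$ and $\|E\|_\infty\le M$. Its values may depend arbitrarily on $G$, $Y$ and $\Omega$.

The following is our main result.

**Theorem 1.** *Fix $d_1,\dots,d_K$, $\alpha<1/2$ and $\varepsilon>0$. There is a constant $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$, let $G$ be $(1/\gamma_0)$-isotropic, let $M\ge\max(1,\|G\|_\infty)$, and suppose that*

$$\lambda=\frac{\gamma^2}{mN},\qquad \min(m,N)\ge\big(\gamma M\log(mn)\big)^7. \tag{3}$$

*Then with probability at least $1-\varepsilon$, for every $M$-admissible $E$, every global minimizer $(\hat W,\hat E)$ of (1) satisfies the following.*

*a) The $r$ columns of $\hat L=X-\hat E$ with the largest $\ell_1$ norms, called the anchors, consist of a basis of each $\mathcal L_k$.*

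*b) There is a set $\mathcal B$ of at most $\gamma^5$ indices, containing the anchors, such that for every $j\notin\mathcal B$ we have $\hat e_j=e_j$, and $\hat w_j$ is supported on the anchors of the subspace containing $l_j$. The graph joining each $j\notin\mathcal B$ to the support of $\hat w_j$ has exactly one connected component per subspace.*

*c) For every $j$, including $j\in\mathcal B$, the vector $l_j$ is the unique $\ell_1$-nearest point to $x_j$ in the span of the anchors.*

The exceptional set cannot be removed by tuning $\lambda$.

**Theorem 2.** *Fix $d_1,\dots,d_K$ and let $G$ be $\frac12$-isotropic. With probability tending to one as $N\to\infty$, the following holds for every matrix $E$ and every $\lambda>0$. If (1) has a global minimizer with $\hat E=E$, then all but $o(n)$ columns satisfy*

$$\frac{\|e_j\|_1}{m}\le C\,\frac{\log N}{N},$$

*where $C$ depends only on $r$.*

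Both theorems are proved in Section 4.

### 3.3. Discussion

With $\gamma=\gamma_0$, the number of exceptional samples does not depend on $m$, $N$ or $M$. The parameter $\lambda$ does not depend on $M$ either, and the errors may exceed the signal by a power of $\min(m,N)$. Each row and each column has a constant fraction of errors. By Theorem 2, unit errors at such a density already prevent an ESD point from being globally optimal.

The condition $\alpha<1/2$ is sharp. Take two independent instances $L$ and $\tilde L$ with Gaussian $G$, and let $X$ agree with $\tilde L$ on $\Omega$ and with $L$ elsewhere. The errors are $O(\log(mn))$ with high probability. For $\alpha=1/2$ the two instances play symmetric roles, so no method finds the subspaces of $L$ with probability above $1/2+o(1)$.

The result has limits. The dimensions are fixed, the clusters have equal sizes, and the subspaces are nearly orthogonal. The error positions lie in a random set, whereas [3] allows arbitrary positions and growing $d$. The constant $\gamma_0$ comes from a compactness argument and is not explicit. Finally, we do not claim that a particular descent method reaches the global optimum.

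## 4. Technical Details of the Global Analysis

We first solve a limiting factorization problem, and then show that low-rank matrices cannot fit random errors. These two facts locate the anchors approximately. An exchange argument then makes the conclusion exact.

Constants $c,C>0$ depend only on $r$ and $\alpha$. We write $\kappa=\sqrt{2/\pi}$ for the mean absolute value of a standard Gaussian variable.

### 4.1. The Limiting Factorization Problem

Let $\phi$ be the standard Gaussian density and $Q$ its upper tail. For $\xi\sim\mathcal N(0,1)$ put $\psi(x)=\mathbb E(\xi-x)_+=\phi(x)-xQ(x)$.

**Lemma 3.** *There is a continuous function $D\ge0$ on $[0,1]$, positive on $(0,1)$, with the following property. Let $|x'|\le x<\infty$, or $x=x'=\infty$, and put*

$$A_1=\frac{\psi(x)+\psi(x')}{\kappa},\qquad A_2=e^{-x^2/2},\qquad q=Q(x)+Q(x').$$

*Then for every $\sigma\in(0,1]$,*

$$7A_1/\sigma+\sigma A_2+3\sigma^2-11q\ \ge\ D(\sigma). \tag{4}$$

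*Proof.* Define $\Lambda$ on $(0,2)$ by $\Lambda(u)=2\psi(v)/\kappa$, where $u=2Q(v)$. Then $\Lambda(1)=1$, $\Lambda'(u)=\frac\pi2ue^{v^2/2}$, and

$$\Lambda''(u)=\frac\pi2e^{v^2/2}\int_0^\infty se^{-vs-s^2/2}\,ds\ \ge\ \frac\pi2e^{v^2/2-v\sqrt{\pi/2}}\ \ge\ \frac\pi2e^{-\pi/4}>0.7,$$

by Jensen's inequality. For $v\ge0$, comparing the planar Gaussian measures of a square and its inscribed disk gives

$$e^{-v^2/2}\ge1-(1-u)^2. \tag{5}$$

Hence $\Lambda'(u)\le\frac{\pi}{2(2-u)}$ for $u\le1$, and so

$$\Lambda(u)\ge1-\tfrac\pi2\log(2-u),\qquad u\le 1. \tag{6}$$

Put $\rho(u)=\Lambda(u)/u^{3/2}$. We have $u\Lambda'(u)/\Lambda(u)=1/(\phi/Q)'(v)$, and the Gaussian hazard function $\phi/Q$ is convex [16]. Thus $\log\rho$ is a convex function of $\log u$. Normal tables give $\rho(1/2)=1.057\ldots$ and $\rho(0.3)=1.185\ldots$, while $\rho(1)=1$. By convexity, $\rho>1.05$ on $(0,1/2]$ and $\rho>1.18$ on $(0,0.3]$.

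Suppose $x$ is finite, so that $0<q\le 1$. Put $w=1-q$ and $\tau=q-2Q(x)\ge0$. The bound on $\Lambda''$ and (5) give

$$A_1=\tfrac12\big(\Lambda(q-\tau)+\Lambda(q+\tau)\big)\ge\Lambda(q)+0.35\tau^2,\qquad A_2\ge1-(w+\tau)^2 .$$

With $\rho_0=\min(\rho(q),1.05)$, it follows that

$$A_1(A_2+6\sqrt q)\ge\rho_0q^{3/2}\Big(A_2+\frac{2\tau^2}q+6\sqrt q\Big)\ge\rho_0q^{3/2}\Big(q\,\frac{1+2w}{1+w}+6\sqrt q\Big).$$

The last step minimizes over $\tau$. Also $A_1(A_2+6\sqrt q)\ge 6\rho(q)q^2$. Therefore $A_1(A_2+6\sqrt q)\ge q^2\chi(q)$, where

$$\chi(q)=\max\Big\{6\rho(q),\ \rho_0\Big(6+\sqrt q\,\frac{1+2w}{1+w}\Big)\Big\}.$$

The function $\chi$ is continuous and $\chi(1)=7$. We claim that $\chi>7$ on $(0,1)$.

For $q\le0.3$ we have $6\rho>7$. For $q\ge0.3$ we have $\sqrt q\,\frac{1+2w}{1+w}>0.7$, which suffices if $\rho_0=1.05$. In the remaining case, $\rho_0=\rho(q)$ and $0<w\le1/2$. We must then show that

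$$\Lambda(q)\Big(\frac6{\sqrt{1-w}}+\frac{1+2w}{1+w}\Big)>7(1-w).$$

By (6), $\pi<22/7$ and $\log(1+w)\le\frac{w(6+w)}{6+4w}$, the first factor is at least $\frac{42-38w-11w^2}{42+28w}$. By Taylor expansion, the second is at least $7+4w+1.25w^2+2.5w^3+1.5w^4$. After clearing the denominator, the product of these bounds minus $7(1-w)$ becomes

$$w^2\,(19.5+13.5w-45.75w^2-84.5w^3-16.5w^4).$$

The bracket is concave on $[0,1/2]$ and positive at both ends. This proves the claim.

The left side of (4) equals

$$7A_1/\sigma+\sigma(A_2+6\sqrt q)-14q+3(\sigma-\sqrt q)^2\ \ge\ 2q\big(\sqrt{7\chi(q)}-7\big)+3(\sigma-\sqrt q)^2,$$

by the arithmetic-geometric mean inequality. For $x=\infty$ we have $q=0$, and we read the first term on the right as zero. Let $D(\sigma)$ be the infimum of the right side over $q\in[0,1]$. It has the stated properties. □

The next lemma bounds the mean width of a section of the cube.

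**Lemma 4.** *Let $f_1,f_2,\ldots\in\mathbb R^r$ satisfy $\sum_if_if_i^T=I$. Put $P=\{z:|f_i^Tz|\le1\ \forall i\}$ and $h_P(y)=\max_{z\in P}z^Ty$. For $y\sim\mathcal N(0,I_r)$,*

$$\mathbb E\,h_P(y)\ge\kappa r,$$

*with equality only if the nonzero $f_i$ form an orthonormal basis.*

*Proof.* Finitely many of the constraints already define a bounded set, so sufficiently short vectors give redundant constraints. We may thus replace a far tail of the sequence by at most $r$ short vectors with the same sum $\sum f_if_i^T$. Hence assume that the family is finite and that $\sigma_i=\|f_i\|_2\in(0,1]$. It suffices to prove

$$8\,\mathbb E h_P(y)/\kappa\ge8r+\sum_iD(\sigma_i), \tag{7}$$

since $\sigma_i=1$ for all $i$ forces an orthonormal basis. Both sides of (7) are continuous in the family. Perturbing it and renormalizing by $(\sum f_if_i^T)^{-1/2}$, we may assume that $P$ is a simple polytope.

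For almost every $y$, the maximizer $z$ is a unique vertex. Put $s_i=f_i^Tz$. Then $y=\sum_iv_if_i$, where $v_i$ is nonzero exactly for the $r$ indices with $|s_i|=1$, and has sign $s_i$. Consequently,

$$h_P(y)=\sum_i|v_i|=\sum_is_i\,f_i^Ty. \tag{8}$$

Fix $i$. Write $y=y^\perp+\xi f_i/\sigma_i$ with $y^\perp\perp f_i$, and condition on $y^\perp$. Since $h_P$ is convex, $s_i$ is nondecreasing in $\xi$. Thus $s_i=1$ on a half-line $\xi>x$, and $s_i=-1$ on a half-line $\xi<-x'$, with $x+x'\ge0$. By the symmetry of $P$, the two thresholds are both finite or both infinite.

While $|s_i|=1$, moving $y$ along $f_i$ preserves the vertex and changes only $v_i$. Hence

$$\sigma_i|v_i|=(\xi-x)_++(-\xi-x')_+ .$$

Form $A_1,A_2,q$ as in Lemma 3, with the larger threshold in the role of $x$. Then

$$\mathbb E_\xi|v_i|=\frac{\kappa A_1}{\sigma_i},\qquad \Pr\nolimits_\xi(v_i\ne0)=q,\qquad \mathbb E_\xi[s_if_i^Ty]=\sigma_i\int\phi\,ds_i\ge\kappa\sigma_iA_2 .$$

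The last inequality holds because $s_i$ rises by $2$ within $[-x',x]$, and it is trivial for infinite thresholds.

Now average (4) over $y^\perp$ and sum over $i$. Using (8) and $\sum_i\sigma_i^2=\sum_i\Pr(v_i\neq0)=r$, we obtain (7). □

We can now solve the limiting problem. It allows infinitely many atoms, and both factors may be nonlinear.

**Proposition 1.** *Let $(g,U),(y^1,V^1),\dots,(y^K,V^K)$ be independent pairs, where $g\sim\mathcal N(0,I_r)$, $y^k\sim\mathcal N(0,P_k)$, and $U,V^k$ are random elements of $\ell_1$. Suppose that $\langle U,V^k\rangle=g^Ty^k$ almost surely for each $k$. Then*

$$\mathbb E\|U\|_1+\sum_k\mathbb E\|V^k\|_1\ge2\kappa r .$$

*If equality holds, then $U_i=f_i^Tg$ almost surely, where the nonzero $f_i$ form an orthonormal basis and each is supported in a single block.*

*Proof.* Put $y=\sum_ky^k\sim\mathcal N(0,I_r)$ and $V=\sum_kV^k$. Let $\mathcal S$ and $\mathcal S'$ be the closed linear spans in $\mathbb R^r\times\ell_2$ of the supports of $(g,U)$ and $(y,V)$. By independence and continuity, the identity $\langle u,v\rangle=g^Ty$ holds for all $(g,u)\in\mathcal S$ and $(y,v)\in\mathcal S'$.

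Let $\mathcal Z=\{u:(0,u)\in\mathcal S\}$, and define $\mathcal Z'$ likewise. There are linear maps $S,S':\mathbb R^r\to\ell_2$, with ranges orthogonal to $\mathcal Z$ and $\mathcal Z'$ respectively, such that

$$\mathcal S=\{(g,u):u\in Sg+\mathcal Z\},\qquad \mathcal S'=\{(y,v):v\in S'y+\mathcal Z'\}.$$

The identity shows that $\mathcal Z\perp\mathcal Z'$, that both ranges are orthogonal to $\mathcal Z+\mathcal Z'$, and that $S^TS'=I$. Hence

$$(S+S')^T(S+S')=4I+(S-S')^T(S-S').$$

Take the polar decomposition $S+S'=\Theta\Sigma$. Here $\Sigma\succeq2I$, and $\Theta$ is an isometry with rows $f_i^T$.

Now couple $(g,U)$ and $(y,V)$ so that $y=g$. This does not change their separate laws. The components in $\mathcal Z$ and $\mathcal Z'$ are annihilated by $\Theta^T$, so $\sum_i(U_i+V_i)f_i=\Sigma g$. With $P$ as in Lemma 4,

$$\mathbb E\|U\|_1+\sum_k\mathbb E\|V^k\|_1\ge\mathbb E\|U+V\|_1\ge\mathbb Eh_P(\Sigma g)\ge2\,\mathbb Eh_P(g)\ge2\kappa r .$$

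The third step is Jensen's inequality, since $\Sigma g$ is distributed as $2g$ plus an independent centered Gaussian vector.

Suppose equality holds. By Lemma 4, the nonzero $f_i$ form an orthonormal basis. Then $\mathbb Eh_P(\Sigma g)=\kappa\sum_i\|\Sigma f_i\|_2$, which forces $\Sigma=2I$ and $S=S'=\Theta$. Equality in the second step forces $U+V=2\Theta g$. Since $\mathcal Z\perp\mathcal Z'$, we obtain $U=\Theta g$ and $V=\Theta y$.

Finally, the independent variables $V_i^k-f_i^Ty^k$, for $k=1,\dots,K$, sum to zero, so each is constant. Thus $\mathbb E|V^k_i|\ge\kappa\|P_kf_i\|_2$. Summation gives $\sum_{i,k}\|P_kf_i\|_2\le r$, which is possible only if each $f_i$ lies in one block. □

### 4.2. Low-Rank Matrices Cannot Fit the Errors

Fix $\theta=(2\alpha+1)/4\in(\alpha,1/2)$ and put $\ell=\log(mn)$.

**Lemma 5.** *With probability at least $1-1/(mn)$ over $\Omega$, the following hold.*

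*a) For every nonempty $J\subseteq[n]$, every $R\ge 1$, every $H\in\mathbb R^{m\times J}$ of rank at most $R$, and every $b>0$,*

$$\sum_{(a,j)\in\Omega,\ j\in J}\min(|H_{aj}|,b)\le\theta\|H\|_1+CbR\big(m\log(2|J|)+|J|\ell\big).$$

*b) For every $z\in\mathbb R^r$, every row $a$ and every column $j$,*

$$\sum_{i:(a,i)\in\Omega}|z^Ty_i|\le\theta\|Y^Tz\|_1+C\ell\|Y^Tz\|_\infty,\qquad \sum_{i:(i,j)\in\Omega}|g_i^Tz|\le\theta\|Gz\|_1+C\ell\|Gz\|_\infty .$$

*Proof.* For a fixed set $T$ of positions, Hoeffding's inequality gives

$$\Pr\big(|\Omega\cap T|>\theta|T|+u\big)\le e^{-8(\theta-\alpha)u}.$$

We use Warren's theorem [17] in the form given in [18]. Any $p$ real polynomials of degree at most $2$ in $\nu\le p$ variables have at most $(16ep/\nu)^\nu$ sign patterns in $\{-,0,+\}^p$. When $p<\nu$, we use the trivial bound $3^p$. Hence $m\times f$ matrices of rank at most $R+1$ have at most $(16ef)^{(R+1)(m+f)}$ sign patterns.

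A level set $\{|H_{aj}|>s\}$ is determined by two such patterns, and there are at most $n^f$ sets $J$ of size $f$. Take $u=CR(m\log(2f)+f\ell)$ and a union bound over $f$, $R$, $J$ and the level sets. Integrating over $s\in(0,b)$ proves (a).

In (b), the level sets are cut out of at most $\max(m,n)$ points of $\mathbb R^r$ by two half-spaces. There are at most $(mn)^C$ of them, and the same argument applies with $u=C\ell$. □

### 4.3. Proof of Theorem 1

Suppose the theorem fails. Then there is a sequence of instances satisfying (3), with $\gamma\to\infty$ and isotropy parameter tending to zero, each with failure probability above $\varepsilon$. With probability tending to one:

- the conclusions of Lemma 5 hold;
- $\max_j\|y_j\|_2\le C\sqrt\ell$;
- the samples of each cluster are in general position, and their empirical law is $o(1)$ from $\mathcal N(0,P_k)$ in 2-Wasserstein distance.

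Choose in each instance a realization with these properties, an admissible $E$, and a minimizer violating the theorem. We derive a contradiction along a subsequence.

Write $\|A\|_{\rm av}=\|A\|_1/m$ for arrays with $m$ rows, and set

$$t=N/\gamma,\qquad Z=\gamma M\ell,\qquad H=\hat L-L .$$

Thus $\hat E=E-H$, $\lambda mt=\gamma$, $\min(m,N)\ge Z^7$ and $\|X\|_\infty\le CM\ell$. Moreover, $\|Gz\|_{\rm av}\to\kappa\|z\|_2$ uniformly on bounded sets.

#### 4.3.1. Approximate Anchors

Lemma 1 with $s=\gamma^{-1/2}$ gives

$$\|\hat W\|_1+\lambda\big(\|\hat E\|_1-\|E\|_1\big)\le(2\kappa r+o(1))\gamma . \tag{9}$$

Since $\hat L\hat W=\hat L$, at least $\operatorname{rank}\hat L$ singular values of $\hat W$ are at least one. The nuclear norm is bounded by $\|\cdot\|_1$, so $\operatorname{rank}H\le\|\hat W\|_1+r$.

For real $e,h$ we have $|e-h|-|e|\ge|h|-2\min(|h|,|e|)$. Also $\lambda M(m+n)\ell\to0$. Lemma 5(a) with $b=M$ therefore gives, uniformly over $J\subseteq[n]$,

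$$\lambda\sum_{j\in J}\big(\|\hat e_j\|_1-\|e_j\|_1\big)\ge(1-2\theta)\lambda\sum_{j\in J}\|h_j\|_1-o(1)\big(\|\hat W\|_1+r\big). \tag{10}$$

Taking $J=[n]$ and using (9), we get

$$\|\hat W\|_1+\operatorname{rank}H+\lambda\|H\|_1\le C\gamma . \tag{11}$$

Order the indices so that $a_i=\|\hat l_i\|_{\rm av}/t$ is nonincreasing, and fix $p$. For $i\le p$, the triangle inequality gives $\lambda(\|\hat e_i\|_1-\|e_i\|_1)\ge\gamma a_i-o(1)$. Applying (10) to the other columns, we obtain

$$\sum_{i\le p}a_i+\frac{\|\hat W\|_1}\gamma+\frac{1-2\theta}t\sum_{j>p}\|h_j\|_{\rm av}\le2\kappa r+o(1). \tag{12}$$

In particular $a_p\le C/p$.

Choose a row $a$ uniformly at random, and put $g=g_a$ and $U_i=\hat L_{ai}/t$. Independently for each $k$, choose $j$ uniformly in cluster $k$, and put $y^k=y_j$ and $V_i^k=t\hat W_{ij}$. Pad these sequences with zeros. Then $\mathbb E|U_i|=a_i$ and $\sum_k\mathbb E\|V^k\|_1=\|\hat W\|_1/\gamma$. From $\hat L\hat W=GY+H$ and (11),

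$$\mathbb E\Big|\sum_{i\le p}U_iV_i^k-g^Ty^k\Big|\le\frac{\|H\|_1}{mN}+a_p\frac{\|\hat W\|_1}{\gamma}\le\frac C\gamma+\frac Cp .$$

The laws of these pairs are tight in the product topology, so we pass to a weakly convergent subsequence. Apply Fatou's lemma and then let $p\to\infty$. The limit satisfies the hypotheses of Proposition 1, and by (12) it attains equality.

No mass can therefore be lost in (12), and $a_i\to\kappa\|f_i\|_2$ for every $i$. By the ordering, the nonzero $f_i$ are the first $r$. Convergence in law together with convergence of the first absolute moments gives uniform integrability, so $\mathbb E|U_i-f_i^Tg|\to0$.

Let $A=[\hat l_1\cdots\hat l_r]/t$ and $B_0=[f_1\cdots f_r]$. Permuting the anchors, we may assume that the orthogonal matrix $B_0$ is block diagonal. Using (12) with $p=r$ for the last assertion, we have shown that

$$\|A-GB_0\|_{\rm av}\to0,\qquad \eta:=\max_{i>r}a_i\to0,\qquad \sum_{j>r}\|h_j\|_{\rm av}=o(t). \tag{13}$$

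#### 4.3.2. The Cost of Inexact Columns

Since $\operatorname{sgn}(G)^TG/m\to\kappa I$, the matrix $F=(\operatorname{sgn}(G)^TG)^{-1}\operatorname{sgn}(G)^T$ satisfies $FG=I$ and $\|Fx\|_2\le C\|x\|_{\rm av}$. Define $B$ and $O$ by

$$B=FA,\qquad A=(G+O)B .$$

By (13), $B\to B_0$ and $\|O\|_{\rm av}\to0$.

Let $\mathcal U$ consist of the anchors and the used indices. Lemma 2 and (11) give $|\mathcal U|\le C\gamma^2$. For $j\notin\mathcal U$, write $\hat l_j=Av_j+p_j$, where

$$v_j=t(\hat W_{ij})_{i\le r},\qquad p_j=\sum_{i>r}\hat W_{ij}\hat l_i,\qquad\omega_j=t\sum_{i>r}|\hat W_{ij}| .$$

Then $\|p_j\|_{\rm av}\le\eta\omega_j$. Applying $F$ to $Av_j+p_j=Gy_j+h_j$ gives

$$v_j=B^{-1}y_j+\zeta_j,\qquad h_j=Oy_j+k_j,$$

where $\zeta_j=B^{-1}F(h_j-p_j)$ and $k_j=A\zeta_j+p_j$. Consequently,

$$\|\zeta_j\|_1+\|k_j\|_{\rm av}\le C\big(\|h_j\|_{\rm av}+\eta\omega_j\big), \tag{14}$$

$$|(k_j)_a|\le C\big(\|h_j\|_{\rm av}+\omega_j\big)\max_{i\in\mathcal U}|\hat L_{ai}|/t . \tag{15}$$

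Replacing a row of $\hat L$ by zero preserves feasibility. By optimality, each row of $\hat L$ has $\ell_1$ norm at most twice that of the same row of $X$. Thus $\|\hat L\|_\infty\le CtZ$, and (15) gives

$$\|k_j\|_\infty\le CZ\big(\|h_j\|_{\rm av}+\omega_j\big). \tag{16}$$

Let $\mathcal I$ index the $\lfloor m/Z^2\rfloor$ rows of $O$ with the largest $\ell_1$ norms. Every other row has norm at most $Z^2\|O\|_{\rm av}$. Let $h_j'$ be $h_j$ with the entries in $\mathcal I$ set to zero. A subscript $\Omega$ denotes restriction to the positions of $\Omega$ in the relevant column. Call $j\notin\mathcal U$ *overfitted* if

$$\|(h'_j)_\Omega\|_{\rm av}>\theta\|h'_j\|_{\rm av}+Z^{-4}\|h'_j\|_\infty .$$

Suppose there are $f\ge1$ overfitted columns. The vectors $h_j'/\|h_j'\|_\infty$ form a matrix of rank at most $C\gamma$. Lemma 5(a) with $b=1$ gives $fmZ^{-4}\le CZ(m+f)$, so $f\le CZ^5$.

Let $\mathcal K$ consist of $\mathcal U$ and the overfitted indices, so that $|\mathcal K|\le CZ^5$. Let $\mathcal G$ be its complement, and put

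$$\beta=\sum_{j\in\mathcal G}\|h_j\|_{\rm av},\qquad\omega=\sum_{j\in\mathcal G}\omega_j .$$

Since $|\mathcal K|\sqrt\ell=o(N)$, we have

$$\sum_{j\in\mathcal G}|z^Ty_j|\ge cN\|z\|_2\quad\text{for all }z\in\mathbb R^r. \tag{17}$$

Apply this to the rows of $O$, and use $Oy_j=h_j-k_j$ and (14). This gives

$$N\|O\|_{\rm av}\le C(\beta+\eta\omega). \tag{18}$$

We claim that

$$\sum_{j\in\mathcal G}\|(h_j)_\Omega\|_{\rm av}\le\theta\beta+\frac CZ(\beta+\omega). \tag{19}$$

Consider first the rows outside $\mathcal I$. By (16) and (18),

$$\sum_{j\in\mathcal G}\|h_j'\|_\infty\le CNZ^2\sqrt\ell\,\|O\|_{\rm av}+CZ(\beta+\omega)\le CZ^3(\beta+\omega).$$

No column in $\mathcal G$ is overfitted. So these rows contribute at most $\theta$ times their share of $\beta$, plus $C(\beta+\omega)/Z$.

On the rows in $\mathcal I$, (16) shows that replacing $h_j$ by $Oy_j$ changes the sums by at most $C(\beta+\omega)/Z$. Apply Lemma 5(b) to each of these rows of $O$. Its additive term and the columns in $\mathcal K$ together contribute at most

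$$C(\ell+|\mathcal K|)\sqrt\ell\,\|O\|_{\rm av}\le CZ^6(\beta+\omega)/N\le C(\beta+\omega)/Z.$$

This proves (19).

#### 4.3.3. The Exchange Argument

Let $\tilde B$ be the block-diagonal part of $B$, and put $\Delta=\|B-\tilde B\|_1$, so that $\Delta\to0$. Define

$$\Pi=I+(G\tilde B-A)B^{-1}F .$$

Then $\Pi A=G\tilde B$, and $\|(\Pi-I)x\|_{\rm av}\le C(\Delta+\|O\|_{\rm av})\|x\|_{\rm av}$ for all $x$.

We construct a competitor to $(\hat W,\hat L)$. For $j\in\mathcal K$, replace $\hat l_j$ by $\Pi\hat l_j$ and keep $\hat w_j$. For $j\in\mathcal G$, replace $\hat l_j$ by $l_j$, and represent it by the new anchors with coefficients $\tilde B^{-1}y_j/t$. The result is feasible because every used index lies in $\mathcal K$.

We bound the change in $t$ times the objective, namely $t\|W\|_1+\gamma\|E'\|_{\rm av}$, in four parts.

*Errors in $\mathcal G$.* We have $\|e_j-h_j\|_{\rm av}-\|e_j\|_{\rm av}\ge\|h_j\|_{\rm av}-2\|(h_j)_\Omega\|_{\rm av}$. By (19) and $\gamma/Z\to0$, the change is at most

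$$-\gamma(1-2\theta)\beta+o(1)(\beta+\omega).$$

*Coefficients in $\mathcal G$.* The matrix $T=\tilde B^{-1}(B-\tilde B)\tilde B^{-1}$ has zero diagonal blocks and $\|T\|_1\ge c\Delta$. Also $\|B^{-1}-\tilde B^{-1}+T\|_1\le C\Delta^2$. Each $y_j$ lies in one block, so $\tilde B^{-1}y_j$ and $Ty_j$ have disjoint supports. By (17),

$$\sum_{j\in\mathcal G}\big(\|B^{-1}y_j\|_1-\|\tilde B^{-1}y_j\|_1\big)\ge cN\Delta-CN\Delta^2 .$$

Together with (14), this bounds the change by

$$-\omega-(c-o(1))N\Delta+C(\beta+\eta\omega).$$

*Errors in $\mathcal K$ outside the anchors.* By (13) and $|\mathcal K|\sqrt\ell=o(t)$, these columns satisfy $\sum\|\hat l_j\|_{\rm av}=o(t)$. The change is at most $o(N)(\Delta+\|O\|_{\rm av})$.

*Errors at the anchors.* For $i\le r$, put $\Psi_i(b)=\|Gb-x_i/t\|_{\rm av}$. The change is at most

$$CN\|O\|_{\rm av}+N\sum_{i\le r}\big(\Psi_i(\tilde b_i)-\Psi_i(b_i)\big).$$

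The convex functions $\Psi_i$ converge locally uniformly to $\kappa\|\cdot\|_2$, and $\tilde b_i\to f_i$. Their subgradients at $\tilde b_i$ therefore converge to $\kappa f_i$. This vector is orthogonal to $\tilde b_i-b_i$, which is supported in the other blocks. By the subgradient inequality, $\Psi_i(\tilde b_i)-\Psi_i(b_i)\le o(1)\Delta$.

Adding the four parts and using (18), the total change is at most

$$-\big(\gamma(1-2\theta)-C\big)\beta-(1-o(1))\,\omega-(c-o(1))N\Delta .$$

Global optimality forces $\beta=\omega=\Delta=0$ far enough along the sequence. Then $O=0$ by (18). Hence $A=GB$ with $B$ invertible and block diagonal, which proves part (a). Moreover, $h_j=0$ for every $j\in\mathcal G$.

#### 4.3.4. Final Step in the Proof of Theorem 1

It remains to make the exceptional set independent of $m$, $N$ and $M$.

The row vector $g_a^TF\hat L$ is a combination of rows of $\hat L$, so it is a feasible replacement for row $a$. It agrees with row $a$ on $\mathcal G$, and its $\ell_1$ norm on $\mathcal K$ is at most $Ct\|g_a\|_2$. Row $a$ of $X$ has $\ell_1$ norm at most $CZ^5M\ell\le Ct$ on $\mathcal K$. Optimality thus gives

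$$\sum_{i\in\mathcal K}|\hat L_{ai}|\le Ct(1+\|g_a\|_2).$$

Since $O=0$, we have $h_j=k_j$ for all $j\notin\mathcal U$. By (15),

$$|H_{aj}|\le C(1+\|g_a\|_2)\big(\|h_j\|_{\rm av}+\omega_j\big). \tag{20}$$

Suppose that $j\notin\mathcal U$ satisfies

$$\|(h_j)_\Omega\|_{\rm av}\le\theta\|h_j\|_{\rm av}+\frac{\|h_j\|_{\rm av}+\omega_j}{4\gamma}. \tag{21}$$

Replace this column alone by $l_j$, represented by the anchors. This is feasible because $j$ is unused. By (14), $t$ times the objective changes by at most

$$-\big(\gamma(1-2\theta)-C\big)\|h_j\|_{\rm av}-\big(\tfrac12-C\eta\big)\omega_j.$$

Hence $h_j=0$ and $\omega_j=0$. It follows that $v_j=B^{-1}y_j$, which is supported on the correct anchors.

Suppose that $f\ge1$ indices outside $\mathcal U$ violate (21). Divide each corresponding $h_j$ by $\|h_j\|_{\rm av}+\omega_j$. By (20) and $\sum_a\|g_a\|_2^2\le Cm$, truncating the entries at $\gamma^2$ removes $\ell_1$ mass at most $Cm/\gamma^2$ from each column. Lemma 5(a) with $b=\gamma^2$ now gives

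$$\frac{fm}{4\gamma}\le\frac{Cfm}{\gamma^2}+C\gamma^3\big(m\log(2f)+f\ell\big).$$

Since $\gamma^4\ell=o(m)$, we get $f\le C\gamma^4\log\gamma$. Let $\mathcal B$ consist of these indices and $\mathcal U$. Then $|\mathcal B|\le\gamma^5$ eventually.

Within cluster $k$ and outside $\mathcal B$, the coefficient of a given anchor of $\mathcal L_k$ is a nonzero linear function of $y_j$. By general position, it vanishes for at most $d_k-1$ samples. So some sample uses all $d_k$ anchors, and every sample uses at least one. This proves part (b).

Finally, the anchors span $\operatorname{range}G$. For $z\neq0$, Lemma 5(b) gives

$$\|e_j-Gz\|_1-\|e_j\|_1\ge(1-2\theta)\|Gz\|_1-C\ell\|Gz\|_\infty\ge(cm-CM\ell)\|z\|_2>0 .$$

This proves part (c). The chosen minimizers thus eventually satisfy the theorem, a contradiction. □

### 4.4. Proof of Theorem 2

Isotropy implies that $G$ has full column rank and that $\|G\|_1\le Cm$. With probability tending to one:

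- $\max_j\|y_j\|_2\le C\sqrt{\log N}$ and $cN\le\|Y\|_1\le CN$;
- for each coordinate $i$, at least two samples have $i$-th coordinate at least $\sqrt{\log N}$ and all other coordinates in $[-1,1]$.

The second property holds because each sample of the relevant cluster qualifies with probability $N^{-1/2-o(1)}$.

Let $(W,E)$ be a global minimizer, so that $YW=Y$. Since $\|y_j\|_2\le\|w_j\|_1\max_i\|y_i\|_2$, we have $\|W\|_1\ge cN/\sqrt{\log N}$. Put $\gamma=\sqrt{\lambda mN}$. Lemma 1 with $t=N/\gamma$ and $s=1$ gives

$$\|W\|_1\le C\big(\gamma+1+\gamma^2\sqrt{\log N}/N\big).$$

Hence $\gamma\ge cN/\sqrt{\log N}$, that is,

$$\lambda m\ge cN/\log N. \tag{22}$$

For each $j$, the second property supplies $r$ other samples that form a diagonally dominant basis. By optimality, $\|w_j\|_1\le2\|y_j\|_1/\sqrt{\log N}\le C$. Lemma 2 and Markov's inequality show that all but $o(n)$ indices are unused and satisfy $\|w_j\|_1\le1$.

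Take two such indices $i\ne j$, and replace their columns by $l_j'=l_j+e_j$ and $l_i'=l_i+e_j/2$. These have the admissible representations

$$l_j'=2l_i'+L(w_j-2w_i),\qquad l_i'=\tfrac12l_j'+L\big(w_i-\tfrac12w_j\big),$$

and no other representation is affected. The coefficient cost rises by at most $5$, while the error cost falls by at least $\lambda\|e_j\|_1/2$. Optimality gives $\lambda\|e_j\|_1\le10$, and (22) completes the proof. □

## 5. Conclusion

We described the global minimizers of bi-sparsity pursuit on large data sets with fixed subspace dimensions. They differ from the true decomposition whenever the errors are not negligible. For suitable $\lambda$, the difference is confined to a bounded number of columns, which contain exact bases of the subspaces. The remaining samples are denoised and clustered exactly, up to the optimal error density of one half. Unequal cluster sizes, explicit dependence on the dimensions, and convergence of the algorithms in [2, 3] to these minimizers remain open.
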